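# On Average-Case Hardness of Concept Stability in Dense Random Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Computing the stability of a formal concept is known to be #P-complete in the worst case. We show that the exact integral index remains #P-hard, under randomized reductions, on a wide range of random contexts with independent entries. This holds even if the answer has to be correct only with an arbitrarily small constant probability. For instance, let a context have m attributes and about $m^\beta$ objects, each object lacking each attribute with probability c/m. Then the problem is hard on average for every rational β > 1 other than 2, and is solvable in polynomial time with high probability for β < 1.*

**Keywords:** formal concepts, stability, random contexts, average-case complexity.

## 1 Introduction

A regularity found in a sample deserves more trust if most subsamples exhibit it too. Kuznetsov [10] made this precise for formal concepts: the stability of a concept is the proportion of subsets of its extent that yield its intent. He proved that computing it is #P-complete. Such a theorem concerns the worst datasets, and the datasets in its proof are built from graphs for the purpose. It leaves open whether stability is easy to compute when the data are themselves random.

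The later results known to us also concern the worst case. Stability can be computed from the concept lattice [13], which may be exponentially large. Babin and Kuznetsov [1] showed that multiplicative approximation is hard and gave a sampling algorithm with additive error. Efficient bounds appear in [3]. For the underlying problem of counting vertex covers there are hardness results on restricted graphs [15] and exponential lower bounds under complexity hypotheses [6]. We know of no average-case hardness result for stability.

Such results exist for other counting problems. Lipton [11] proved one for the permanent over a large finite field, and Cai, Pavan and Sivakumar [5] extended it to algorithms that are rarely correct. Gamarnik and Kızıldağ [7] treated a spin glass with Gaussian couplings given to many digits. In these problems each input entry carries many random bits. For inputs made of independent single bits, Boix-Adserà, Brennan and Bresler [2] proved average-case hardness of counting cliques of a fixed size. The cost of their reduction is exponential in the degree of the counting polynomial, so it does not give #P-hardness.

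In this article we prove #P-hardness for contexts whose entries are independent bits. Suppose that there are $m$ attributes and polynomially many objects. Let $\lambda_2$ be the expected number of objects that lack two given attributes and no others. Our main result, Theorem 8, applies when, for some fixed $\varepsilon>0$,
$$\lambda_2\ge m^{\varepsilon}\qquad\text{or}\qquad m^{-1+\varepsilon}\le\lambda_2\le m^{-\varepsilon}.$$
It says that any method that finds the exact integral index on a constant fraction of these contexts lets us compute all of #P in randomized polynomial time.

The proof starts from the observation that stability depends on the number $x$ of objects with a given description through $2^x$. Usual interpolation along lines would leave the set of powers of two, so we develop a substitute in Section 4. From earlier work we take Sudan's list decoding [14], the selection of a correct value from a list [4, 5, 12], and the standard second moment method for hiding a planted subgraph.

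## 2 Main Definitions

### 2.1 Concepts and Stability Indices

We use the notation of [8]. A *context* $K=(G,M,I)$ consists of objects $G$, attributes $M$ and a relation $I\subseteq G\times M$. For $Y\subseteq G$, the set $Y'$ consists of the attributes shared by all of $Y$. For $B\subseteq M$, the set $B'$ consists of the objects having all of $B$. A *concept* is a pair $C=(A,B)$ with $A'=B$ and $B'=A$.

Following [10], let $\gamma_j(C)$ be the number of $j$-element sets $Y\subseteq A$ with $Y'=B$. For $|A|\ge3$ put
$$\gamma_\Sigma(C)=\sum_{j=2}^{|A|-1}\gamma_j(C),\qquad J_j(C)=\frac{\gamma_j(C)}{\binom{|A|}{j}},\qquad J_\Sigma(C)=\frac{\gamma_\Sigma(C)}{2^{|A|}-|A|-2}.$$
These are the *level indices* $J_j$ and the *integral index* $J_\Sigma$.

The *type* of an object is the set of attributes that it lacks. Let $x_S$ be the number of objects of type $S$, and write $x_a$ for $x_{\{a\}}$. Fix $B\subsetneq M$ and let $M_1=M\setminus B$. For any integer vector $x$, possibly with negative entries, define
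$$x[U]=\sum_{\emptyset\ne S\subseteq U}x_S,\qquad Z(x)=\sum_{U\subseteq M_1}(-1)^{|U|}2^{x[U]}.$$

**Proposition 1.** *If $x_a>0$ for all $a\in M_1$ and $|B'|\ge3$, then $C=(B',B)$ is a concept and*
$$\gamma_\Sigma(C)=(-1)^{|M_1|}2^{x_\emptyset}Z(x)-1-x_{M_1}.$$

**Proof.** Every $a\in M_1$ is lacked by an object of $B'$, so $B''=B$. For $U\subseteq M_1$, exactly $2^{x_\emptyset+x[U]}$ subsets of $B'$ share all attributes of $M_1\setminus U$. By inclusion–exclusion, the first term counts all $Y\subseteq B'$ with $Y'=B$. The empty set is not among them. It remains to subtract $B'$ itself and the $x_{M_1}$ one-element sets. ◇

### 2.2 Random Contexts: Definition and Basic Properties

**Definition 1.** The *random context* $K(n,m,q)$ has $n$ objects and $m$ attributes. Each object lacks each attribute independently with probability $q$. The expected number of objects of a given $j$-element type is
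$$\lambda_j=nq^j(1-q)^{m-j}.$$

The number $n$, the rational number $q\in(0,1)$ and a prescribed set $B$ of at most $m/2$ attributes are functions of $m$, computable in time polynomial in $m$. We call them *admissible* if there are an integer $\kappa\ge1$ and a rational $\varepsilon\in(0,1/2)$ such that, for all large $m$, we have $n\le m^\kappa$ and one of
$$\lambda_2\ge m^\varepsilon, \tag{1}$$
$$m^{-1+\varepsilon}\le\lambda_2\le m^{-\varepsilon}. \tag{2}$$

Asymptotic notation refers to $m\to\infty$, and "with high probability" means with probability $1-o(1)$.

**Proposition 2.** *For admissible parameters:*

(a) *$q=O(\log m/m)$, $\lambda_{j+1}\le m^{-1+o(1)}\lambda_j$, and $\lambda_0\ge\lambda_1\ge m^{\varepsilon-o(1)}$;*

(b) *with high probability, $x_a\ge\lambda_1/2$ for all attributes $a$;*

(c) *if $|M_0|\le\sqrt m$, the expected number of objects whose type is a subset of $M_0$ of size at least $j$ is at most $2|M_0|^j\lambda_j$.*

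**Proof.** The bound on $q$ follows from $1/m\le\lambda_2\le m^\kappa e^{-q(m-2)}$. The rest of (a) follows from $\lambda_{j+1}/\lambda_j=q/(1-q)$. Part (b) is the Chernoff bound, and (c) is obtained by summing a geometric series. ◇

The next proposition recovers the contribution of a small set of attributes from the low binary digits of $Z$.

**Proposition 3.** *Let $M_0\subseteq M_1$. Let $x$ be an integer vector with $x_S\ge0$ for $S\not\subseteq M_0$ and $x_a\ge\lambda_1/2$ for $a\in M_1\setminus M_0$. Put $L=\sum_{\emptyset\ne S\subseteq M_0}|x_S|$. If $\lambda_1\ge20$ and $L+|M_0|\le\lambda_1/5$, then*
$$Z_0(x)=\sum_{U\subseteq M_0}(-1)^{|U|}2^{x[U]}$$
*can be computed in polynomial time from $Z(x)$, $L$ and $|M_0|$.*

**Proof.** All terms of $2^LZ(x)$ are integers. A term whose set $U$ contains some $a\notin M_0$ is divisible by $2^{x_a}$, and hence by $2^{2L+|M_0|+2}$. The other terms sum to $2^LZ_0(x)$, whose absolute value is at most $2^{2L+|M_0|}$. This number is therefore determined by its residue. ◇

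## 3 An Example

Take $M=\{a,b\}$, $B=\emptyset$, and one object of each of the four types. Then $Z=1-2-2+8=5$. Proposition 1 gives $\gamma_\Sigma=2\cdot5-1-1=8$, so $J_\Sigma=4/5$.

Two changes of this context illustrate the proof.

First, add an attribute $c$ that the four objects have, ten objects of type $\{c\}$, and any further objects lacking $c$. The value of $Z$ changes, but it stays congruent to $5$ modulo $2^{10}$. The small context is still visible inside the large one.

Second, return to the original context and add $t$ objects of type $\{a,b\}$. Now $Z=8\cdot2^t-3$, a polynomial in $2^t$. Its values at $t=100$ and $t=101$ determine its value at $t=0$.

In a large random context, a small change in the number of objects of a frequent type is statistically invisible. We will use such changes to extrapolate to prescribed, atypical numbers of objects.

## 4 Replacing the Numbers of Examples

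A *procedure* is a randomized algorithm that runs in time polynomial in $m$ and may call a given oracle. It *lists* a quantity if it outputs $O(1)$ rational numbers, among which the quantity occurs with probability $\Omega(1)$. The probability is over the random input and all coin tosses.

This property survives discarding an event of probability $o(1)$. It also survives changing the input distribution by $o(1)$ in total variation distance, which we simply call *distance*. We ignore the exponentially small errors caused by sampling with fair coins.

Consider $K(N,m,q)$ with $N\le m^\kappa$. Let $\mathcal C_1,\dots,\mathcal C_V$ be explicitly given disjoint families of nonempty types, where types in one family have equal size. Let $X_i$ be the number of objects with type in $\mathcal C_i$, and let $X=(X_1,\dots,X_V)$. Let $\Omega$ be the multiset of nonempty types of the remaining objects.

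**Theorem 4.** *Fix $\sigma>0$. Suppose that $V\le m^\sigma$ and that $x_\emptyset,X_1,\dots,X_V$ all have expectation at least $m^{130\sigma}$. Let*
$$F(x,\Omega)=\sum_{h\in\{0,1\}^V}f_h(\Omega)\,2^{\langle h,x\rangle}$$
*with arbitrary rational coefficients $f_h(\Omega)$. Suppose that a procedure lists $F(X,\Omega)$ when given the random context. Then another procedure lists $F(y,\Omega)$ when given the random context and any $y\in\mathbb Z^V$ with entries of absolute value at most $m^\kappa$.*

*The new procedure is obtained uniformly from the old one. Its constants depend only on $\kappa$, $\sigma$ and the constants of the old one.*

**Proof.** We need three lemmas.

**Lemma 5.** *For each fixed $z\in\mathbb Z^V$, the distance between $(X,\Omega)$ and $(X+z,\Omega)$ is $O(\|z\|_1\mu^{-1/4})$, where $\mu=m^{130\sigma}$.*

**Proof.** By the triangle inequality it suffices to treat a unit vector $e_i$. Write $X_0=x_\emptyset$, which is determined by $(X,\Omega)$, and let $\mu_j=\mathbb EX_j$. By the multinomial formula, the probability of the outcome $(X+e_i,\Omega)$ divided by that of $(X,\Omega)$ is
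$$R=\frac{X_0}{\mu_0}\cdot\frac{\mu_i}{X_i+1}.$$
The distance equals $\mathbb E\max(0,1-R)$. By Chebyshev's inequality, both $X_0$ and $X_i$ lie within a factor $1\pm\mu^{-1/4}$ of their means, except with probability $2\mu^{-1/2}$. Outside this exception $R=1+O(\mu^{-1/4})$. ◇

The second lemma is Sudan's algorithm [14], applied one variable at a time.

**Lemma 6.** *For fixed $r,l$ and $\theta>0$ there is a constant $c$ with the following property. Let $T_1,\dots,T_r$ be finite sets of nonzero rationals with $|T_i|\ge cd_i$, where $d_i\ge1$. Suppose that each point of $T_1\times\dots\times T_r$ carries a list of at most $l$ rationals. Then one can compute in polynomial time a list of at most $c$ rationals that contains $P(1,\dots,1)$ for every Laurent polynomial $P$ over $\mathbb Q$ such that*

- *the exponents of its $i$th variable lie in $[-d_i,d_i]$, and*
- *its value is in the given list for at least a fraction $\theta$ of the points.*

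**Proof.** Let $r=1$, $T=T_1$, $d=d_1$. Multiply the values listed at $u$ by $u^d$. We now seek the polynomial $p(u)=u^dP(u)$, of degree at most $2d$, from $s\le l|T|$ pairs $(u,v)$.

Put $k=\lceil2l/\theta\rceil$. By linear algebra, find a nonzero $Q(u,v)$ that vanishes on all pairs and has $\deg_vQ\le k$ and $\deg_uQ\le s/k$. The polynomial $Q(u,p(u))$ has at least $\theta|T|$ roots. Its degree is at most $\theta|T|/2+2dk$, which is smaller if $c$ is large. Hence $v-p(u)$ divides $Q$. Bivariate polynomials over $\mathbb Q$ can be factored in polynomial time [9], and $Q$ has at most $k$ factors of this form. Output their values $p(1)$.

For $r>1$, at least a fraction $\theta/2$ of the values $u_r\in T_r$ give a slice with agreement at least $\theta/2$. For these, induction gives a bounded list containing $P(1,\dots,1,u_r)$. Apply the case $r=1$ to the lists obtained from all slices. ◇

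**Lemma 7.** *Let $w$ be a large square and let $t_1\in[w,2w]$ be prime. For at least half of the pairs $(t_2,t_3)\in\{1,\dots,2w\}^2$ there is $d\in\mathbb Z^3$ with $\langle t,d\rangle=1$ and $\|d\|_1\le24\sqrt w$.*

**Proof.** Put $\rho=4\sqrt w<t_1$. First let $t_2,t_3$ be uniform modulo $t_1$. For $(d_2,d_3)\in\{1,\dots,\rho\}^2$ consider the event
$$t_2d_2+t_3d_3\equiv1\pmod{t_1}.$$
Each has probability $1/t_1$. Two such events are independent if the two vectors are linearly independent modulo $t_1$, and are disjoint otherwise. So the number of events that occur has variance at most its mean $\rho^2/t_1$. The probability that none occurs is at most $t_1/\rho^2\le1/8$.

For uniform $(t_2,t_3)\in\{1,\dots,2w\}^2$, each pair of residues has probability at most $4/t_1^2$. The failure probability is therefore at most $1/2$. When an event occurs, $d_1=(1-t_2d_2-t_3d_3)/t_1$ is an integer with $|d_1|\le4\rho$. ◇

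We return to the theorem. A pair $(x,\Omega)$ can be turned into a context as follows. Draw $x_i$ types uniformly from each $\mathcal C_i$, add $\Omega$, fill up to $N$ objects with the empty type, and shuffle. Applied to $(X,\Omega)$, this reproduces $K(N,m,q)$. We may thus regard the given procedure as taking a pair $(x,\Omega)$, and returning an empty list if the construction is impossible. Let $\theta$ be a constant lower bound on its success probability on $(X,\Omega)$.

*(1) The polynomial.* Put $D=\lceil m^\sigma\rceil$. Expand the coordinates of $X-y$ in base $D$, with signs:
$$X-y=\sum_{i=0}^{r-1}D^ic_i,\qquad c_i\in\mathbb Z^V,\quad\|c_i\|_\infty<D.$$
Here $r$ is a constant. Draw $b_1,b_2,b_3\in\{1,\dots,D^{14}\}^V$ uniformly and independently. For $t\in\mathbb Z^3$ and $s\in\mathbb Z^r$ put
$$x(t,s)=y+\sum_{j=1}^3t_jb_j+\sum_{i=0}^{r-1}s_ic_i.$$
Then $F(x(t,s),\Omega)$ is the value, at $u_j=2^{t_j}$ and $v_i=2^{s_i}$, of
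$$P(u,v)=\sum_hf_h(\Omega)\,2^{\langle h,y\rangle}\prod_ju_j^{\langle h,b_j\rangle}\prod_iv_i^{\langle h,c_i\rangle}.$$
We have $P(1,\dots,1)=F(y,\Omega)$. The exponents of $u_j$ and $v_i$ are bounded in absolute value by $D^{15}$ and $D^2$, respectively.

*(2) The queries.* Put $w=D^{16}$. Run the given procedure on $(x(t,s),\Omega)$ for all points of the grid
$$t_1\text{ prime in }[w,2w],\qquad t_2,t_3\in\{1,\dots,2w\},\qquad s_i\in D^i+\{1,\dots,D^3\}.$$
The grid has polynomial size, and the numbers $2^{t_j},2^{s_i}$ have polynomial length. There are $\Omega(w/\log w)$ choices of $t_1$. So for each variable, the number of its values divided by its exponent bound tends to infinity.

*(3) Their distribution.* Fix a grid point whose $t$ has a vector $d$ as in Lemma 7. At least half of the points qualify. Write
$$x(t,s)=X+\Pi+\xi,\qquad\Pi=\sum_i(s_i-D^i)c_i,\qquad\xi=\sum_jt_jb_j.$$
The vector $\Pi$ is determined by $X$ and $y$, and $\|\Pi\|_1\le rD^5$. The vector $\xi$ is independent of $(X,\Omega)$, and $\|\xi\|_1\le6D^{31}$.

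Adding $d_1,d_2,d_3$ to one coordinate of $b_1,b_2,b_3$, respectively, adds $1$ to that coordinate of $\xi$. This changes the distribution by at most $24D^8/D^{14}$. Conditioning on $(X,\Omega)$, we see that $(X+\Pi+\xi,\Omega)$ and $(X+\xi,\Omega)$ are at distance at most $24r/D=o(1)$.

Conditioning on $\xi$ and using Lemma 5, we see that $(X+\xi,\Omega)$ and $(X,\Omega)$ are at distance $O(D^{31}m^{-32.5\sigma})=o(1)$. Hence the query at this point succeeds with probability at least $\theta-o(1)$.

*(4) Decoding.* The expected fraction of successful grid points is at least $\theta/3$ for large $m$. Thus, with probability at least $\theta/6$, that fraction is at least $\theta/6$. In this event Lemma 6 produces a bounded list containing $F(y,\Omega)$. ◇

## 5 Average-Case Complexity of Computing Stability

We can now state the main result.

**Theorem 8.** *Let $n,q,B$ be admissible and let $\theta>0$ be a constant. Suppose that, for all large $m$, an oracle returns the exact value of $J_\Sigma(B',B'')$ on $K(n,m,q)$ with probability at least $\theta$. Then every function in #P can be computed, with bounded error, in randomized polynomial time with this oracle.*

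In particular, no polynomial-time algorithm achieves this success probability unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. The same holds for computing the whole sequence of level indices, since it determines $J_\Sigma$.

**Proof.** We reduce from the following auxiliary problem.

*The problem of the signed subgraph sum (SSS).*

INPUT. An integer $k$ and nonnegative integers $y_S$, in unary, for the one- and two-element subsets $S$ of $[k]=\{1,\dots,k\}$. The size of the input is $\nu=k+\sum_Sy_S$.

OUTPUT. $\Phi(y)=\sum_{U\subseteq[k]}(-1)^{|U|}2^{y[U]}$, where $y_S=0$ for $|S|\ge3$.

The first lemma adapts the arguments of [4, 5, 12].

**Lemma 9.** *Suppose that a randomized polynomial-time oracle algorithm outputs, for every $y$, a list containing $\Phi(y)$ with probability $\Omega(1)$. Then every function in #P is computable in randomized polynomial time with the same oracle.*

**Proof.** Given a graph on $[k]$, put $y_a=k+2$ for each vertex. Put $y_{\{a,b\}}=(k+1)(k+2)$ for edges and $y_{\{a,b\}}=0$ for nonedges. Let $N_{i,e}\le2^k$ be the number of $i$-element vertex sets inducing $e$ edges. Then
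$$\Phi(y)=\sum_{i,e}(-1)^iN_{i,e}\,2^{(k+2)(i+(k+1)e)}.$$
The signed digits of $\Phi(y)$ in base $2^{k+2}$ give all $N_{i,e}$, and so the number of cliques of each size.

Every #P function reduces parsimoniously to #3SAT, and #3SAT reduces parsimoniously to counting cliques of a given size. For the latter step, take a vertex for each satisfying assignment of each clause, and join consistent assignments of different clauses. By repetition we therefore obtain, for any #P function, a list of polynomial size that contains its value except with exponentially small probability. Taking differences extends this to differences of #P functions.

It remains to select the correct value. Take a 3-CNF with $s$ variables and, after padding, at most $s$ clauses. Let $p(z_1,\dots,z_s)$ be its usual arithmetization, of degree at most $3s$. For $i=1,\dots,s$, having chosen integers $a_1,\dots,a_{i-1}\in[0,2^s)$, consider
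$$p_i(z)=\sum_{z_{i+1},\dots,z_s\in\{0,1\}}p(a_1,\dots,a_{i-1},z,z_{i+1},\dots,z_s).$$
Its coefficients have polynomial length, so they can be read from $p_i(2^T)$ for a suitable $T=s^{O(1)}$. This value is an exponential sum of polynomial-time computable integers, hence a difference of #P functions. We thus obtain a polynomial-size list of polynomials of degree at most $3s$ that contains $p_i$. Choose $a_i$ at which all distinct members of the list take distinct values. Only polynomially many integers are excluded.

Now $p_s(a_s)=p(a_1,\dots,a_s)$ can be computed directly, and it identifies $p_s$ in its list. The equations $p_i(a_i)=p_{i+1}(0)+p_{i+1}(1)$ then identify $p_{s-1},\dots,p_1$ in turn. The number of satisfying assignments is $p_1(0)+p_1(1)$. ◇

Put
$$\eta=\min\{\varepsilon,\,1/(520\kappa)\},\qquad\delta=\eta/(300\kappa).$$
Given an instance $y$ of SSS, take $m=\lceil\nu^{1/\delta}\rceil$, so that $\nu\le m^\delta$. Instances of bounded size are solved directly. By Propositions 1 and 2(b), the oracle lets us list $Z(x)$ on $K(n,m,q)$. We show how to list $\Phi(y)$ under each of the conditions (1) and (2).

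**Lemma 10.** *If (1) holds, then $\Phi(y)$ can be listed.*

**Proof.** Let $r$ be the largest index with $\lambda_r>m^{-\eta}$. Then $2\le r\le\kappa$, since $\lambda_{\kappa+1}\le nq^{\kappa+1}\le m^{-1+o(1)}$.

*Case 1: $\lambda_r\ge m^\eta$.* Identify $[k]$ with a set $M_0\subseteq M_1$. Let each nonempty type $S\subseteq M_0$ with $|S|\le r$ form a family by itself. There are at most $m^{2\kappa\delta}$ families, and their expected counts are at least $m^\eta$. The sum $Z$ has the form required in Theorem 4: the term of $U$ has $h_S=1$ exactly when $S\subseteq U$.

Apply that theorem with $\sigma=\eta/130$. We list $Z(\tilde x)$, where $\tilde x$ is obtained from the random vector $x$ by replacing these counts with $y_S$.

By Proposition 2(c), the expected number of objects whose type is a subset of $M_0$ of size greater than $r$ is at most $2k^{r+1}m^{-\eta}=o(1)$. So with high probability $Z_0(\tilde x)=\Phi(y)$. Propositions 2(b) and 3 recover this number from $Z(\tilde x)$.

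*Case 2: $m^{-\eta}<\lambda_r<m^\eta$.* Here $r\ge3$, because $\lambda_2\ge m^\varepsilon\ge m^\eta$. The types of size $r$ are too rare to be replaced and too frequent to be avoided. We make them frequent by grouping attributes.

Let $g$ be the least odd integer with $g\ge m^\eta$. Let $M_0\subseteq M_1$ consist of $k$ disjoint groups of $g$ attributes, so that $|M_0|\le m^{2\eta}$. With high probability, by Proposition 2(c) and Markov's inequality:

- no object has as its type a subset of $M_0$ of size greater than $r$;
- at most $m^{1/10}$ objects have as their type an $r$-element subset of $M_0$.

Indeed, the two expectations are at most $m^{(2\kappa+3)\eta-1+o(1)}$ and $m^{(2\kappa+1)\eta}$.

Let each nonempty type $S\subseteq M_0$ with $|S|\le r-1$ form a family by itself. There are at most $m^{2\kappa\eta}\le m^{1/260}$ families. Their expected counts are at least $\lambda_{r-1}\ge m^{1-\eta-o(1)}\ge m^{1/2}$. Theorem 4 therefore applies with $\sigma=1/260$.

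To choose the new counts, join the attributes of each group by a path and put $\Delta=\lceil m^{1/5}\rceil$. Give each path edge the count $-2\Delta$. Give each singleton $\Delta$ times its degree in its path. Give the other replaced types the count $0$. We list $Z(\tilde x)$ for the resulting vector $\tilde x$.

With high probability $L+|M_0|\le m^{1/4}$, while $\lambda_1\ge m^{1/2}$. So Proposition 3 lets us list $Z_0(\tilde x)$. For $U\subseteq M_0$,
$$\tilde x[U]=\Delta\cdot\mathrm{cut}(U)+\sum_{S\subseteq U,\ |S|=r}x_S,$$
where $\mathrm{cut}(U)$ counts the path edges with exactly one end in $U$. Modulo $2^\Delta$, only unions of groups contribute to $Z_0(\tilde x)$.

For $R\subseteq[k]$ with $1\le|R|\le r$, let $\mathcal C_R$ be the family of $r$-element subsets of $M_0$ that meet exactly the groups indexed by $R$. Let $X_R$ count the objects with type in $\mathcal C_R$. Since $g$ is odd, the unions of groups contribute
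$$F(X)=\sum_{T\subseteq[k]}(-1)^{|T|}\,2^{\sum_{R\subseteq T}X_R}.$$
We have $|F(X)|\le2^{k+m^{1/10}}<2^{\Delta-1}$, so $F(X)$ is determined by its residue. We have thus built a procedure that lists $F(X)$ when given the random context.

Apply Theorem 4 a second time, to this procedure and the families $\mathcal C_R$. There are at most $m^{2\kappa\delta}$ of them. Each has at least $g^{|R|-1}\binom g{r-|R|+1}=\Omega(g^r)$ members. Hence $\mathbb EX_R=\Omega(m^{3\eta}m^{-\eta})\ge m^\eta$, and $\sigma=\eta/130$ is permitted. Replacing $X_R$ by $y_R$ lists $F(y)=\Phi(y)$. ◇

**Lemma 11.** *If (2) holds, then $\Phi(y)$ can be listed.*

**Proof.** Fix an odd integer $\ell=2h+1\ge2/\varepsilon$. Take the multigraph on $[k]$ with $y_{\{a,b\}}$ edges between $a$ and $b$. Replace each edge by a path with $\ell$ edges. The resulting simple graph $H$ has $v\le\ell\nu$ vertices and $E\le\ell\nu$ edges.

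Choose a uniformly random injection $\pi$ of the vertices of $H$ into $M_1$. Form the *planted context* by taking $K(n-E,m,q)$, adding one object of type $\pi(e)$ for every edge $e$ of $H$, and shuffling the objects.

*(1) The planted context is at distance $o(1)$ from $K(n,m,q)$.* Let $p=\lambda_2/n$, and let $(n)_j$ denote the falling factorial. The likelihood ratio is $\Lambda=\mathbb E_\pi\Lambda_\pi$, where
$$\Lambda_\pi=\frac{\prod_ex_{\pi(e)}}{(n)_E\,p^E}.$$
For two injections $\pi,\pi'$, let $\mathcal A$ be the set of edges common to $\pi(H)$ and $\pi'(H)$. Write $x^2=x(x-1)+x$ for each such edge and use the factorial moments of the multinomial distribution. Under $K(n,m,q)$ this gives
$$\mathbb E\,\Lambda_\pi\Lambda_{\pi'}=\sum_{\mathcal J\subseteq\mathcal A}\frac{(n)_{2E-|\mathcal J|}\,p^{2E-|\mathcal J|}}{\big((n)_E\,p^E\big)^2}\le(1+o(1))\sum_{\mathcal J\subseteq\mathcal A}\lambda_2^{-|\mathcal J|}.$$
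Here we used $E^2=o(n)$, which follows from $n\ge\lambda_1$.

Any set $\mathcal J$ of edges of $H$ covers at least $(1-1/\ell)|\mathcal J|$ vertices. Indeed, a path wholly in $\mathcal J$ contributes its $\ell-1$ interior vertices. On any other path fix a missing edge, and assign to each edge of $\mathcal J$ its end nearer to that edge. The assigned ends are distinct interior vertices.

A given set of $j$ attributes lies in the image of $\pi'$ with probability at most $(v/|M_1|)^j\le(2v/m)^j$. Averaging over $\pi$ and $\pi'$ therefore yields
$$\mathbb E\Lambda^2\le(1+o(1))(1+\zeta)^E,\qquad\zeta=\lambda_2^{-1}(2v/m)^{1-1/\ell}\le2v\,m^{-\varepsilon/2}.$$
Since $E\zeta=o(1)$ and $\mathbb E\Lambda=1$, we get $\mathbb E|\Lambda-1|=o(1)$, as claimed.

*(2) Replacement.* By step (1), the oracle lists $Z$ on the planted context. By averaging, it does so with probability $\Omega(1)$ for each $\pi$ in a set of measure $\Omega(1)$. Our procedure draws $\pi$ at random, and we condition on its being in this set.

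Let $M_0$ be the image of $\pi$. Apply Theorem 4 to $K(n-E,m,q)$, with $F$ equal to the value of $Z$ after the planted objects have been added. The families are the $v$ singleton types in $M_0$. Their expected counts are $(1-o(1))\lambda_1$, so $\sigma=\eta/260$ is permitted. Replace the count of each original vertex $a\in[k]$ by $y_a$, and the count of each interior vertex by $-1$.

With high probability, no unplanted object has as its type a subset of $M_0$ of size at least two, since $2v^2\lambda_2=o(1)$. Proposition 2(b) also holds for the $n-E$ unplanted objects. As $L+|M_0|=O(\nu)$, Proposition 3 lets us list $Z_0(\tilde x)$, where the only types of size at least two inside $M_0$ are the edges of $\pi(H)$, each with count one.

*(3) Removing the paths.* Index matrices by nonmembership and membership in $U$. Each edge contributes an entry of $T$, and each interior vertex a diagonal entry of $Q$, where
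$$T=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&-1/2\end{pmatrix}.$$
A direct calculation shows that $(TQ)^2$ is half the identity matrix. Summing over the $2h$ interior vertices of a path gives $(TQ)^{2h}T=2^{-h}T$. So a path acts as a single edge, up to the factor $2^{-h}$, and
$$Z_0(\tilde x)=2^{-hE/\ell}\,\Phi(y).$$
This lists $\Phi(y)$. ◇

The constants in Lemmas 10 and 11 do not depend on $y$. Lemma 9 now completes the proof of Theorem 8. ◇

Some lower bound on the number of objects is necessary, as the following elementary fact shows.

**Proposition 12.** *If $n\le m^\kappa$ and $nmq^2\le1-\varepsilon$ for a fixed $\varepsilon>0$, then with high probability the stability indices of any given concept of $K(n,m,q)$ can be computed in polynomial time.*

**Proof.** Join each object to the attributes it lacks. The expected number of cycles in this bipartite graph is at most $\sum_{j\ge2}(nmq^2)^j=O(1)$. With high probability there are at most $\log_2m$ cycles. We then obtain a forest by deleting one end of each edge outside a spanning forest, at most $\log_2m$ vertices in all.

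For a concept $(A,B)$, inclusion–exclusion shows that $\gamma_j$ is the coefficient of $z^j$ in
$$\sum_Uz^{|U\cap A|}(-1)^{|U\setminus A|},$$
where $U$ ranges over the independent subsets of $A\cup(M\setminus B)$. Try the at most $m$ choices of $U$ on the deleted vertices, and evaluate the remaining sum by dynamic programming on the forest. ◇

**Corollary.** *Fix rationals $c,\beta>0$ and $\alpha\ge1$. Let $n=\lfloor m^\beta\rfloor$ and $q=c/\lceil m^\alpha\rceil$, and let $B$ be prescribed as in Section 2.2.*

1. *If $\beta<2\alpha-1$, the stability indices are computable in polynomial time with high probability.*
2. *If $\beta>2\alpha-1$ and $\beta\ne2\alpha$, computing $J_\Sigma(B',B'')$ with any constant success probability is #P-hard under randomized reductions.*

**Proof.** Here $nmq^2=\Theta(m^{\beta+1-2\alpha})$ and $\lambda_2=\Theta(m^{\beta-2\alpha})$. Apply Proposition 12 and Theorem 8. ◇

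## 6 Conclusion

We strengthened the #P-hardness of the integral stability index from the worst case to the average case, under randomized reductions. The result covers all admissible random contexts, the concept generated by any prescribed set of at most half of the attributes, and every constant success probability. For the power laws of the Corollary, it classifies all parameters outside the two lines $\beta=2\alpha-1$ and $\beta=2\alpha$.

Like the original theorem, ours concerns exact values. On admissible contexts $1-J_\Sigma\le2^{-m^{\Omega(1)}}$ with high probability, so additive approximation is easy there. Our argument does not cover the two lines above, values of $q$ of order greater than $\log m/m$, or a single level index. These cases are left for further research.

## References

[1] M.A. Babin and S.O. Kuznetsov, *Approximating Concept Stability*, Proc. ICFCA 2012, Lecture Notes in Computer Science, **7278**, 2012.

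[2] E. Boix-Adserà, M. Brennan, and G. Bresler, *The Average-Case Complexity of Counting Cliques in Erdős–Rényi Hypergraphs*, Proc. FOCS, 2019.

[3] A. Buzmakov, S.O. Kuznetsov, and A. Napoli, *Scalable Estimates of Concept Stability*, Proc. ICFCA 2014, Lecture Notes in Computer Science, **8478**, 2014.

[4] J.-Y. Cai and L.A. Hemachandra, *A Note on Enumerative Counting*, Inf. Process. Lett., **38**, 215-219, 1991.

[5] J.-Y. Cai, A. Pavan, and D. Sivakumar, *On the Hardness of Permanent*, Proc. STACS, 90-99, 1999.

[6] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén, *Exponential Time Complexity of the Permanent and the Tutte Polynomial*, ACM Trans. Algorithms, **10**, no. 4, 2014.

[7] D. Gamarnik and E.C. Kızıldağ, *Computing the Partition Function of the Sherrington–Kirkpatrick Model Is Hard on Average*, Ann. Appl. Probab., **31**, no. 3, 2021.

[8] B. Ganter and R. Wille, *Formal Concept Analysis: Mathematical Foundations*, Springer, 1999.

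[9] E. Kaltofen, *Polynomial-Time Reductions from Multivariate to Bi- and Univariate Integral Polynomial Factorization*, SIAM J. Comput., **14**, no. 2, 469-489, 1985.

[10] S.O. Kuznetsov, *On Stability of a Formal Concept*, Ann. Math. Artif. Intell., **49**, 101-115, 2007.

[11] R.J. Lipton, *New Directions in Testing*, Distributed Computing and Cryptography, DIMACS Series, **2**, 191-202, 1991.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic Methods for Interactive Proof Systems*, J. ACM, **39**, no. 4, 859-868, 1992.

[13] C. Roth, S. Obiedkov, and D.G. Kourie, *On Succinct Representation of Knowledge Community Taxonomies with Formal Concept Analysis*, Int. J. Found. Comput. Sci., **19**, no. 2, 383-404, 2008.

[14] M. Sudan, *Decoding of Reed Solomon Codes beyond the Error-Correction Bound*, J. Complexity, **13**, no. 1, 180-193, 1997.

[15] S.P. Vadhan, *The Complexity of Counting in Sparse, Regular, and Planar Graphs*, SIAM J. Comput., **31**, no. 2, 398-427, 2001.
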